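\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\setcitestyle{authoryear,round}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\card}{\mathrm{card}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{\bf The price of choosing between two directions in semi-functional partial linear single-index regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Minimax rates are obtained for the linear coefficient in a semi-functional partial linear single-index model with one scalar covariate. The link, and the regression of that covariate on the true index, are $\alpha$-H\"older with $\alpha\le1$. The covariates are bounded and nondegenerate, the index has a bounded density, and the errors are homoscedastic and sub-Gaussian. With a known direction, root-$n$ estimation is possible for $\alpha\ge1/4$. We show that it is impossible for every $\alpha<1/2$ once the direction is only known to be one of two given non-collinear candidates. The minimax exponent is then $2\alpha/(4\alpha+1)$ for $\alpha\le1/4$ and $\min\{\alpha,1/2\}$ for $\alpha\ge1/4$, and adding polynomially many further candidates does not change it. If a candidate is only known to be within $b_n\in[1/n,1]$ of the true direction, the best rate for procedures based on projections onto finitely many predefined candidates is $n^{-1/2}+b_n^{2\alpha/(1+\alpha)}$.
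\end{abstract}

\noindent\textit{Keywords:} Functional single-index; Partial linear; Minimax lower bound; Direction selection.

\section{Introduction}

Semiparametric models are a standard way of keeping functional regression flexible while limiting dimensionality effects (see eg \citealt{ait} for single-index ideas, \citealt{anev} for partial linear ones, and \citealt{wang} for a combination). For a model with both components, \citet{nav} studied a $k$NN estimate of the link. Their bound is uniform over the number of neighbours, over a predefined set $\Theta_n$ of polynomially many directions within $O(b_n)$ of the target, and over linear coefficients within $O(c_n)$ of the target. It is the sum of two nonparametric terms and of $c_n$. So a data-driven choice of direction in $\Theta_n$ does not alter the bound for the link. The authors observe that the third term is negligible when $c_n$ is small enough, but they do not determine how small it can be.

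When the direction is known, this question is well understood. For $\alpha$-H\"older regression functions, differencing observations with close indices gives the rate $n^{-1/2}$ if $\alpha\ge1/4$ and $n^{-4\alpha/(4\alpha+1)}$ otherwise (see \citealt{rob08}, and \citealt{shen} for the parallel problem of variance estimation). Earlier work suggests that an unknown direction should cost little. With a smooth link in fixed dimension the linear part keeps its root-$n$ rate \citep{car}, and for pointwise estimation of the regression the cost is logarithmic (see \citealt{lep} and \citealt{ser}). The sharp lower bounds of \citet{hu} for partial linear models concern the worst nuisance class of a given complexity. They cannot separate one direction from two, since the two classes have complexities of the same order.

The aim of this paper is to show that the cost is polynomial for rough links, and that two candidates already determine its exponent. For instance, at $\alpha=1/4$ the rate falls from $n^{-1/2}$ to $n^{-1/4+o(1)}$ when a second candidate is allowed. We also find the best rate available to procedures like that of \citet{nav} when $\Theta_n$ only approximates the true direction. For Lipschitz links it shows that $c_n$ cannot, uniformly over the model, be of smaller order than $b_n$. The model and the estimates are presented in Section \ref{method}, and the assumptions and rates in Section \ref{theory}. All proofs are in the Appendix.

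\section{The statistical framework}\label{method}

\subsection{The model}

Let $\mathcal H$ be an infinite-dimensional separable Hilbert space. We observe $n$ independent copies $(X_i,\X_i,Y_i)$ of $(X,\X,Y)\in\mathbb R\times\mathcal H\times\mathbb R$, where
\begin{equation}\label{model}
Y=X\beta_0+m(\ip{\theta_0}{\X})+\varepsilon,\qquad \E(\varepsilon\mid X,\X)=0,\qquad \|\theta_0\|=1 .
\end{equation}
This is the model of \citet{nav} with one scalar covariate. We write
\[
g(u)=\E(X\mid\ip{\theta_0}{\X}=u),\qquad v(\X)=\Var(X\mid\X).
\]
Throughout, $\Theta_n$ is a known, finite, nonrandom set of unit vectors. For fixed $\alpha\in(0,1]$ and $L>0$, let $\mathcal C$ be the set of functions $f:\mathbb R\to[-L,L]$ such that $|f(u)-f(u')|\le L|u-u'|^\alpha$ for all $u,u'$.

\subsection{Two statistics}\label{stats}

The first statistic is a least squares estimate built on pairs of neighbours. Fix a direction $\theta$ and cut $\mathbb R$ into bins of length $h\le 1$. Read the observations in order. Pair each one with the earlier unpaired observation whose projection on $\theta$ is in the same bin, if there is one. Let $N_\theta$ be the number of pairs and let $\Delta$ denote the difference within a pair. Put
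\[
\mathcal Q_h(\beta,\theta)=\frac1{N_\theta}\sum_{\rm pairs}(\Delta Y-\beta\Delta X)^2 .
\]
Call $\theta$ \emph{admissible} if $1\le N_\theta\le2Ln^2h$. The estimate $\widehat\beta_h$ is obtained by minimizing $\mathcal Q_h$ over $|\beta|\le1$ and admissible $\theta\in\Theta_n$.

The second statistic is a minimax linear estimate (see eg \citealt{don} or \citealt{hir}). For $w\in\mathbb R^n$ let
\[
\Lambda(w)=\Big(\sum_{i=1}^n w_i^2\Big)^{1/2}+\max_{\theta\in\Theta_n}\sup_{f\in\mathcal C}\Big|\sum_{i=1}^nw_if(\ip{\theta}{\X_i})\Big| .
\]
Let $\widehat w$ minimize $\Lambda$ subject to $\sum_iw_iX_i=1$, and let $\widetilde\beta$ be $\sum_i\widehat w_iY_i$ truncated to $[-1,1]$. Either statistic is set to $0$ when its constraint set is empty.

\section{Some minimax asymptotics}\label{theory}

\subsection{Technical assumptions}

We fix $L\ge200$ and $0<\kappa\le1/27$. These numerical values only serve to accommodate the examples in the lower bounds.

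\medskip
\noindent-- The covariates and the coefficient are bounded, and the two regression functions are H\"older:
\begin{equation}\label{A1}
\|\X\|\le1,\qquad |X|\le1,\qquad|\beta_0|\le1,\qquad m,g\in\mathcal C .
\end{equation}
-- The curve does not determine the scalar covariate, and the true index is spread out:
\begin{equation}\label{A2}
\E\, v(\X)\ge\kappa,\qquad \ip{\theta_0}{\X}\text{ has a density bounded by }L .
\end{equation}
-- The errors are homoscedastic and sub-Gaussian: for some unknown constant $\sigma^2$,
\begin{equation}\label{A3}
\E(\varepsilon^2\mid X,\X)=\sigma^2,\qquad \E(e^{\varepsilon^2/L}\mid X,\X)\le2 .
\end{equation}
For a set $\Theta$ of unit vectors, $\mathcal P(\Theta)$ is the set of laws satisfying (\ref{model})--(\ref{A3}) with some $\theta_0\in\Theta$. By (\ref{A2}), the law determines $\beta_0$. The minimax risk is
\[
R_n(\Theta)=\inf_{\widehat\beta}\sup_{P\in\mathcal P(\Theta)}\E_P|\widehat\beta-\beta_0| .
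\]

As in \citet{nav}, where the H\"older exponent is written $\alpha_0$, smoothness is required along the true direction only, and the design density need not be smooth or bounded below on an interval. Our H\"older condition is global, because $\beta_0$ is a global parameter. The letters $c,C$ denote positive constants which may change from line to line. They depend only on $\alpha,L,\kappa$ and on the numbers $\gamma,\epsilon$ below. All bounds are for $n$ large enough.

\subsection{Rates when the true direction is a candidate}

The benchmark is the case of a single candidate. The next result is essentially that of \citet{rob08}; a proof under the present assumptions is included for completeness.

\begin{proposition}\label{one}
For every unit vector $\theta$, one has $R_n(\{\theta\})\le C\big(n^{-1/2}+n^{-4\alpha/(4\alpha+1)}\big)$.
\end{proposition}

Our main result involves the exponent
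\[
\rho(\alpha)=\begin{cases}2\alpha/(4\alpha+1),&0<\alpha\le1/4,\\ \alpha,&1/4\le\alpha\le1/2,\\ 1/2,&1/2\le\alpha\le1.\end{cases}
\]

\begin{theorem}\label{main}
Consider the model defined by (\ref{model})--(\ref{A3}).
\begin{itemize}
\item[(a)] Let $\theta,\theta'$ be unit vectors, possibly depending on $n$, with $b=(1-\ip{\theta}{\theta'}^2)^{1/2}>0$. For every $\epsilon>0$,
\[
R_n(\{\theta,\theta'\})\ge c\,b\,n^{-\rho(\alpha)-\epsilon}.
\]
If $\alpha<1/4$ or $\alpha\ge1/2$, this also holds with $\epsilon=0$.
\item[(b)] If $\card(\Theta_n)\le n^\gamma$ for a fixed $\gamma>0$, then
\[
R_n(\Theta_n)\le Cn^{-\rho(\alpha)}\log n .
\]
If moreover $\alpha<1/4$, then $R_n(\Theta_n)\le C\big(n^{-2}\log(2\,\card(\Theta_n))\big)^{\alpha/(4\alpha+1)}$.
\end{itemize}
\end{theorem}

Since $R_n(\Theta)$ increases with $\Theta$, the following corollary is immediate.

\begin{corollary}\label{cor}
Assume that $\card(\Theta_n)\le n^\gamma$ and that $\Theta_n$ contains two directions whose angle has sine $n^{-o(1)}$. Then $R_n(\Theta_n)=n^{-\rho(\alpha)+o(1)}$. In particular, no estimate is uniformly root-$n$ consistent over $\mathcal P(\Theta_n)$ when $\alpha<1/2$. For $\alpha<1/4$ and two fixed non-collinear candidates, the risk is of exact order $n^{-2\alpha/(4\alpha+1)}$.
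\end{corollary}

Thus, for $\alpha\le1/4$, a second candidate halves the exponent of Proposition \ref{one}. The two candidates may approach each other, say at distance $1/\log n$, so the conclusion also holds for shrinking sets of directions as in \citet{nav}. The laws in the lower bound have independent standard Gaussian errors and curves lying in a plane. Along both directions they satisfy the small ball condition of that paper with $f(h)=h$. Its guarantee that data-driven selection of the direction leaves the rate unchanged therefore has no analogue for $\beta_0$ when $\alpha<1/2$.

The mechanism is the following. Cut each of the two indices into many more than $n$ cells, and view an observation as an edge joining its two cells. The resulting graph is a union of small trees. On a tree, any function of the edges is a difference of two functions of the endpoints. Hence a change in $\beta_0$ can be absorbed, tree by tree, by moving the link from one index to the other. The difficulty is that the links must be chosen before the sample is drawn, while $g$ stays smooth and $X$ stays random given the curve. Lemmas \ref{types} and \ref{design} achieve this.

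We do not determine the subpolynomial factor in the rate for $1/4\le\alpha\le1/2$, nor the sharp rate for two candidates at a polynomially small angle.

\subsection{A by-product for candidates which miss the true direction}

\citet{nav} do not require $\theta_0\in\Theta_n$. Their least squares estimates, whether based on $k$NN or on kernel weights and however tuned by cross-validation, are functions of
\begin{equation}\label{proj}
\big(X_i,\;Y_i,\;(\ip{\theta}{\X_i})_{\theta\in\Theta_n}\big),\qquad i=1,\dots,n .
\end{equation}
The design built for Theorem \ref{main} also gives the best rate for such procedures.

\begin{theorem}\label{miss}
Let $\Theta_n$ be any finite set of unit vectors, $\theta_*\in\Theta_n$ and $1/n\le b_n\le1$. Let $\mathcal B_n$ be the set of all unit vectors within distance $b_n$ of $\theta_*$. Then, with the infimum taken over functions of (\ref{proj}),
\[
c\big(n^{-1/2}+b_n^{2\alpha/(1+\alpha)}\big)\le\inf_{\widehat\beta}\sup_{P\in\mathcal P(\mathcal B_n)}\E_P|\widehat\beta-\beta_0|\le C\big(n^{-1/2}+b_n^{2\alpha/(1+\alpha)}\big).
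\]
\end{theorem}

The two theorems describe when the term $c_n$ can be neglected. With $f(h)=h$ and the balanced bandwidth $b_n=(\log n/n)^{1/(2\alpha+1)}$, the two nonparametric terms of \citet{nav} are of order $b_n^\alpha$. If $\theta_0\in\Theta_n$, the error on $\beta_0$ can be made of smaller order, because $\rho(\alpha)>\alpha/(2\alpha+1)$. If $\theta_0$ is only known to be within $b_n$ of the candidates, procedures based on (\ref{proj}) can achieve this uniformly if and only if $\alpha<1$. For Lipschitz links their best rate is $(\log n/n)^{1/3}$.

\appendix
\section{Proofs}

We shall use the parametric bound $R_n(\{\theta\})\ge cn^{-1/2}$. It follows by taking $m=0$, $\X=T\theta$ with $T$ uniform on $[-1,1]$, an independent random sign $X$ and standard Gaussian errors, and by comparing $\beta_0=0$ with $\beta_0=n^{-1/2}$.

The use of independent hidden values on small cells, and of moment matching, follows \citet{rob09} and \citet{shen}. Here two partitions interact, and moments must be matched along trees.

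\subsection{Hidden values on trees}

A \emph{marked tree} is a finite tree with at least one edge, whose vertices are split into left and right ones. Each edge $e$ joins a left vertex $e^-$ to a right vertex $e^+$ and carries a mark $d_e\in\{0,1\}$. Given two real $q\times q$ arrays $\omega_0,\omega_1$, an assignment $\tau$ of \emph{types} in $\{1,\dots,q\}$ to the vertices has weight
\begin{equation}\label{weight}
\prod_e\omega_{d_e}\big(\tau(e^-),\tau(e^+)\big).
\end{equation}

\begin{lemma}\label{types}
For every integer $\ell\ge1$ there are $q$, arrays $\omega_0,\omega_1$ with entries in $(1,2)$, and finitely supported laws $\nu_x,\nu'_x$ on $\mathbb R$ $(1\le x\le q)$ with the following property. On any marked tree with at most $\ell$ edges, draw $\tau$ with probability proportional to (\ref{weight}). Given $\tau$, draw independently $A_z\sim\nu_{\tau(z)}$ at left vertices $z$ and $A_z\sim\nu'_{\tau(z)}$ at right vertices $z$. Then:
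\begin{itemize}
\item[(i)] $\E A_{e^-}=\E A_{e^+}+d_e$ for every edge $e$;
\item[(ii)] if the tree is a single edge $e$, then $A_{e^-}$ and $A_{e^+}+d_e$ have the same moments up to order $\ell$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: choice of the arrays.} For a marked tree $T$ with root $z$, let $t_{T,z}(x)$ be the sum of the weights of the assignments with $\tau(z)=x$. List, up to isomorphism, the marked trees with at most $\ell$ edges and a left root as $(T_1,z_1),\dots,(T_r,z_r)$. Write $t_i=t_{T_i,z_i}$. We claim that $t_1,\dots,t_r$ are linearly independent functions of $x$ for some arrays. This is a version of the linear independence of homomorphism counts (see \citealt{lov}).

Suppose that $\sum_jc_jt_j(x)=0$ for all $q$, all real arrays and all $x$. Fix $i$, take the vertices of $T_i$ as types, and attach a variable $y_e$ to each edge of $T_i$. Put $\omega_{d_e}(e^-,e^+)=y_e$ and set all other entries to zero. The coefficient of $\prod_ey_e$ in $t_j(z_i)$ counts the homomorphisms $T_j\to T_i$ which preserve root, sides and marks and are bijective on edges. Such a map is onto on vertices, and two trees with equally many edges have equally many vertices. So it is an isomorphism. The coefficient is therefore positive if $j=i$ and zero otherwise, which gives $c_i=0$.

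Hence the vectors $(t_1(x),\dots,t_r(x))$, taken over all arrays and all $x$, span $\mathbb R^r$. Choose $r$ of them which form a basis, and place the corresponding arrays as diagonal blocks of one pair of arrays. Trees are connected, so each $t_j(x)$ is computed within the block of $x$. This proves the claim.

Keep this value of $q$. The Gram determinant of $t_1,\dots,t_r$ is a nonzero polynomial in the $2q^2$ entries. By transposition, so is the Gram determinant for right-rooted trees. Their product cannot vanish on all of $(1,2)^{2q^2}$. We fix arrays in this box at which it is nonzero.

\emph{Step 2: the means.} On a marked tree $T$ there is a unique function $\pi_T$ of the vertices such that $\pi_T(e^-)-\pi_T(e^+)=d_e$ for all $e$ and $\sum_z\pi_T(z)=0$. By uniqueness it is invariant under isomorphisms. By Step 1, there is $\mu\in\mathbb R^q$ with
\[
\sum_x\mu(x)t_{T,z}(x)=\pi_T(z)\sum_xt_{T,z}(x)
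\]
for all left-rooted trees with at most $\ell$ edges. There is also $\mu'\in\mathbb R^q$ solving the same equations for right-rooted trees. If $\nu_x$ and $\nu'_x$ have means $\mu(x)$ and $\mu'(x)$, then $\E A_z=\pi_T(z)$ at every vertex, and (i) holds.

\emph{Step 3: higher moments.} Let $p_d$ and $p'_d$ be the laws of the left and right types of a single edge with mark $d$. By Step 1, $p_0$ and $p_1$ are linearly independent. So there are functions $\psi_0,\psi_1$ with $\sum_xp_d(x)\psi_{d'}(x)=1_{\{d=d'\}}$. Let $f(u)=e^{-|u|/\varsigma}/(2\varsigma)$, and define
\[
h_d(u)=\sum_xp'_d(x)f(u-\mu'(x)-d)-\sum_xp_d(x)f(u-\mu(x)),
\]
\[
\nu_x(u)=f(u-\mu(x))+\psi_0(x)h_0(u)+\psi_1(x)h_1(u),\qquad\nu'_x(u)=f(u-\mu'(x)).
\]
Each $h_d$ has zero integral and, by Step 2, zero first moment. For fixed $t$, one has $f(u-t)/f(u)\to1$ uniformly in $u$ as $\varsigma\to\infty$. So for large $\varsigma$ every $\nu_x$ is a probability density with mean $\mu(x)$. By construction,
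\[
\sum_xp_d(x)\nu_x(u)=\sum_xp'_d(x)\nu'_x(u-d),
\]
so the two variables in (ii) have the same law. Finally, use Gauss quadrature to replace each $\nu_x$ and $\nu'_x$ by a finitely supported law with the same first $\ell$ moments.
\end{proof}

The next bound is standard (see eg \citealt{cai} for the method). We write $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2$.

\begin{lemma}\label{gauss}
Let $A,A'$ be random vectors in $\mathbb R^d$, of norm at most $r$, with the same moments up to order $j\ge1$. For $0<\delta\le1$, let $p,p'$ be the densities of $\delta A$ and $\delta A'$ after adding independent standard Gaussian noise. Then $H^2(p,p')\le C(r)\delta^{2j+2}$.
\end{lemma}

\begin{proof}
Subtract the common mean, so that both vectors are centred and have norm at most $2r$. With $\varphi$ the standard Gaussian density, Jensen's inequality gives $p\ge e^{-2r^2}\varphi$. Hence
\[
H^2(p,p')\le e^{2r^2}\int\frac{(p-p')^2}{\varphi}=e^{2r^2}\sum_{t>j}\frac{\delta^{2t}}{t!}\big\|\E A^{\otimes t}-\E (A')^{\otimes t}\big\|^2\le 4e^{6r^2}\delta^{2j+2}.\qedhere
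\]
\end{proof}

\subsection{A design with smooth regressions along two indices}

Fix $b\in(0,1]$ and an integer $M\ge1$. Put
\[
K=\lfloor b^{-\alpha/(1+\alpha)}\rfloor,\quad \eta=\frac1{(K+1)^{2}},\quad\lambda=\frac1{2-\eta},\quad s=\frac b{24},\quad a=(K+1)s,\quad G_0=\Big\lfloor\frac1{12a}\Big\rfloor .
\]
Then $K\ge1$, $a\le1/12$, $G_0\ge1/(24a)$, $a^{-\alpha}\le24(K+1)$ and
\begin{equation}\label{eta}
b/4\le b^{2\alpha/(1+\alpha)}/4\le\eta\le b^\alpha .
\end{equation}
Let $S$ be uniform on $\{-K,\dots,K\}$ and put $r_j=\eta(K-j)(K+j+1)/2$. Given $S=j$, let $S'$ equal $j+1$ with probability $r_j$, $j-1$ with probability $r_{j-1}$, and $j$ otherwise. The pair $(S,S')$ is exchangeable and $r_j-r_{j-1}=-\eta j$. It thus has the linear regression property of \citet{ste}:
\begin{equation}\label{stein}
\E(S-S'\mid S)=\eta S,\qquad\E(S-S'\mid S')=-\eta S' .
\end{equation}
Since $\E S^2=K(K+1)/3$, we also have $\E r_S=K/(3(K+1))\ge1/6$.

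Let $(I,J,D)$ be any random element of $\{1,\dots,M\}^2\times\{0,1\}$ with $\Pb(I=i)\le2/M$ and $\Pb(J=j)\le2/M$ for all $i,j$. Let $G$ be uniform on $\{1,\dots,G_0\}$ and let $Z,Z'$ be uniform on $[0,1]$. Take $(S,S')$, $(I,J,D)$, $G$, $Z$, $Z'$ independent, and define
\[
W=S-D,\qquad W'=S'+D,\qquad X=D+\lambda(W-W'),
\]
\[
U=4aG+sW+\frac{s(2I-Z)}{4M},\qquad U'=4aG+sW'+\frac{s(2J-Z')}{4M}.
\]
Note that $U$ determines $(G,W,I,Z)$ and that $U'$ determines $(G,W',J,Z')$.

\begin{lemma}\label{design}
The following hold for every such law of $(I,J,D)$.
\begin{itemize}
\item[(i)] $|X|\le1$, $\E(X\mid U)=\lambda\eta W$ and $\E(X\mid U')=-\lambda\eta W'$.
\item[(ii)] $U,U'\in[0,1/2]$, $|U-U'|\le b/6$, and both have densities bounded by $192$.
\item[(iii)] As a function of $U$, the variable $\eta W$ is bounded by $1$ and $\alpha$-H\"older with constant $48$. Any function of $I$ bounded by $1$ is an $\alpha$-H\"older function of $U$ with constant $192(M/b)^\alpha$. The same holds for $W',J$ and $U'$.
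\item[(iv)] The event $\{W'=W+1\}$ has probability at least $1/6$. On it, the law of $D$ given $(I,J,W,W')$ equals its law given $(I,J)$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $X=\lambda(S-S'-\eta D)$ and $\eta\le1/4$, so $|X|\le1$. By (\ref{stein}),
\[
\E(X\mid I,J,D,S)=\lambda\eta(S-D),\qquad\E(X\mid I,J,D,S')=-\lambda\eta(S'+D).
\]
These are $\lambda\eta W$ and $-\lambda\eta W'$, which are functions of $U$ and of $U'$ respectively.

(ii) Both variables lie in $[0,6aG_0]$, and $|W-W'|\le3$ gives $|U-U'|\le4s$. Each value of $(G,W,I)$ has probability at most $2/(G_0(2K+1)M)$, spread uniformly over an interval of length $s/(4M)$. The density of $U$ is thus at most $8/(G_0a)\le192$, and likewise for $U'$.

(iii) Take two possible values $u_1,u_2$ of $U$, with corresponding values $w_1,w_2$ of $W$. If they share the value of $G$, then $|u_1-u_2|\ge s|w_1-w_2|/2$. Otherwise $|u_1-u_2|\ge a$. In both cases
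\[
|w_1-w_2|\le2(K+1)\min\{1,|u_1-u_2|/a\}\le48(K+1)^2|u_1-u_2|^\alpha .
\]
Points with different values of $I$ are at least $s/(4M)=b/(96M)$ apart, which gives the second claim.

(iv) The value $(W,W')=(w,w+1)$ arises from $(S,S')=(w,w+1)$ when $D=0$, and from $(S,S')=(w+1,w)$ when $D=1$. Both have probability $r_w/(2K+1)$. Summing over $w$ gives $\E r_S\ge1/6$.
\end{proof}

A bounded H\"older function on a subset of $\mathbb R$ extends to $\mathbb R$ with the same two bounds. We use this without further mention.

To turn indices into curves, let $\theta,\theta'$ be unit vectors with $\ip{\theta}{\theta'}=\sqrt{1-b^2}$. Denote by $\chi(t,t')$ the element of their span whose inner products with $\theta$ and $\theta'$ are $t$ and $t'$. If $t,t'\in[0,1/2]$ and $|t-t'|\le b/6$, then
\begin{equation}\label{norm}
\|\chi(t,t')\|^2=t^2+b^{-2}\big(t'-t\sqrt{1-b^2}\big)^2\le\tfrac14+\big(\tfrac16+\tfrac12\big)^2<1 .
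\end{equation}

\subsection{Proof of Theorem \ref{main}(a)}

For $\alpha\ge1/2$ the parametric bound suffices, so let $\alpha<1/2$. Changing the sign of $\theta'$ does not change $\mathcal P(\{\theta,\theta'\})$, so we may assume $\ip{\theta}{\theta'}\ge0$. Take
\[
M=\lceil n^{2/(4\alpha+1)}\rceil\ \text{ if }\alpha<1/4,\qquad M=\lceil n^{1+\epsilon}\rceil\ \text{ if }1/4\le\alpha<1/2 .
\]
In both cases $n^2M^{-1-4\alpha}\le1$, and $n/M$ tends to zero polynomially. Fix $\ell>1/\alpha$ so large that $n(n/M)^\ell\to0$, and apply Lemma \ref{types}. Put $\delta=c_0bM^{-\alpha}$, where $c_0\in(0,1/4]$ is a small constant.

\emph{Step 1: a prior.} For types $\tau_1,\dots,\tau_M,\tau'_1,\dots,\tau'_M$ in $\{1,\dots,q\}$, set
\[
\Omega=\sum_{i,j,d}\omega_d(\tau_i,\tau'_j).
\]
Draw these $2M$ types with probability proportional to $\Omega^n$. Given the types, draw independently $A_i\sim\nu_{\tau_i}$ and $A'_j\sim\nu'_{\tau'_j}$. Given all these parameters, let
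\[
\Pb(I=i,J=j,D=d)=\omega_d(\tau_i,\tau'_j)/\Omega .
\]
Since the entries lie in $(1,2)$,
\begin{equation}\label{cell}
\Pb(I=i,J=j)\le2/M^2,\qquad 1/3\le\Pb(D=1\mid I,J)\le2/3 .
\end{equation}
Construct $X,U,U'$ as above and put $\X=\chi(U,U')$. With an independent $\varepsilon\sim N(0,1)$, consider the two hypotheses
\begin{align*}
\mathrm H_0:&\quad Y=\delta(A_I+\lambda W)+\varepsilon,\\
\mathrm H_1:&\quad Y=\delta X+\delta(A'_J+\lambda W')+\varepsilon=\delta(A'_J+D+\lambda W)+\varepsilon .
\end{align*}

\emph{Step 2: all these laws belong to the model.} Under $\mathrm H_0$, (\ref{model}) holds with $(\beta_0,\theta_0)=(0,\theta)$. Under $\mathrm H_1$, it holds with $(\beta_0,\theta_0)=(\delta,\theta')$. The values $A_i,A'_j$ are bounded by a constant depending only on $\ell$. We have $\delta\le\eta$ by (\ref{eta}), and $\delta\le c_0(b/M)^\alpha$. So Lemma \ref{design}(i)--(iii) and (\ref{norm}) give (\ref{A1}) and the density bound when $c_0$ is small. The curve $\X$ carries the same information as $(G,W,W',I,J,Z,Z')$, so $v(\X)=\Var(D\mid I,J,W,W')$. By Lemma \ref{design}(iv) and (\ref{cell}),
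\[
\E\,v(\X)\ge\tfrac16\cdot\tfrac29=\tfrac1{27}.
\]
Condition (\ref{A3}) is clear.

The densities of $U$ and $U'$ are also bounded below by an absolute constant on their supports. These supports fill a fixed proportion of every interval of radius $h\le1$ centred in them. This gives the small ball property mentioned after Corollary \ref{cor}.

\emph{Step 3: the sample graph.} Reveal to the statistician the collection $\mathcal G$ of the variables $(I,J,D,S,S',G,Z,Z')$ of all $n$ observations. Its law is the same under both hypotheses. Form a bipartite multigraph on $M+M$ vertices, in which observation $t$ is an edge from the left vertex $I_t$ to the right vertex $J_t$, with mark $D_t$.

By (\ref{cell}), the following bounds hold for every value of the parameters. The expected number of cycles, including double edges, is at most $\sum_{j\ge1}(2n/M)^{2j}=o(1)$. The expected number of subtrees with $\ell+1$ edges is at most $Cn(n/M)^\ell=o(1)$. The expected number of pairs of edges sharing a vertex is at most $2n^2/M$. In particular, the event $\mathcal E$ that every component is a tree with at most $\ell$ edges has probability $1-o(1)$.

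\emph{Step 4: comparison of the responses.} The factor $\Omega^n$ in the prior cancels the normalization of the likelihood. So the posterior law of the types given $\mathcal G$ is proportional to
\[
\prod_{t=1}^n\omega_{D_t}(\tau_{I_t},\tau'_{J_t}).
\]
Different components are therefore independent given $\mathcal G$. On $\mathcal E$, each component with an edge has exactly the law described in Lemma \ref{types}.

Subtract the known quantities $\delta\lambda W_t$ from the responses. What remains is $\delta A_{I_t}+\varepsilon_t$ under $\mathrm H_0$ and $\delta(A'_{J_t}+D_t)+\varepsilon_t$ under $\mathrm H_1$. On $\mathcal E$, Lemmas \ref{types} and \ref{gauss} bound the squared Hellinger distance by $C\delta^{2\ell+2}$ for an isolated edge, and by $C\delta^4$ for any larger component. Here $C$ does not depend on $c_0$. Squared Hellinger distance is subadditive over independent components. Hence the distance $H_{\mathcal G}$ between the two conditional laws of the responses satisfies
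\[
\E(1_{\mathcal E}H_{\mathcal G}^2)\le C\big(n\delta^{2\ell+2}+n^2\delta^4/M\big)\le o(1)+Cc_0^4 .
\]
The total variation distance between the two mixture laws of the data is at most
\[
\Pb(\mathcal E^c)+\{\E(1_{\mathcal E}H^2_{\mathcal G})\}^{1/2},
\]
which is below $1/2$ for small $c_0$ and large $n$. Every estimate thus has error at least $\delta/2$ with probability at least $1/4$ under one of the mixtures, and hence under some law in $\mathcal P(\{\theta,\theta'\})$. So $R_n(\{\theta,\theta'\})\ge\delta/8$, which is the claim. \qed

\subsection{Proofs of Proposition \ref{one} and Theorem \ref{main}(b)}

For the pairs of Section \ref{stats}, let $V_\theta$ be the sum of $v(\X_i)$ over all paired observations. Note that $V_\theta\le2N_\theta$.

\begin{lemma}\label{pairs}
Let $h\le\kappa/(64Ln)$. For each unit vector $\theta$,
\[
\Pb\big(N_\theta\le2Ln^2h,\ V_\theta<cn^2h\big)\le2e^{-cn^2h}.
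\]
Moreover, $\Pb(N_{\theta_0}>2Ln^2h)\le e^{-cn^2h}$.
\end{lemma}

\begin{proof}
Along $\theta_0$, each observation completes a pair with conditional probability at most $Lnh$, given the earlier ones. The second claim follows from a binomial tail bound.

Call a bin $B$ good if $\E\big(v(\X)1_B(\ip{\theta}{\X})\big)\ge\kappa h/8$. At most $4/h$ bins meet $[-1,1]$, and $v\le1$. So the good bins have total probability at least $\kappa/2$. Except with probability $e^{-cn}$, at least $\kappa n/8$ of the first $\lfloor n/2\rfloor$ observations fall in good bins. Suppose that this happens and that $N_\theta\le2Ln^2h\le\kappa n/32$. Then, at every later time, at least $\kappa n/16$ good bins hold an unpaired observation.

Put $\zeta_t=v(\X_t)1_{\{t\text{ completes a pair}\}}$ and let $\bar\zeta_t$ be its conditional mean given the past. On the event just described, $\sum_t\bar\zeta_t\ge x:=\kappa^2n^2h/256$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E\exp\big(\sum_t(\bar\zeta_t/2-\zeta_t)\big)\le1$. Hence
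\[
\Pb\Big(\sum_t\bar\zeta_t\ge x,\ \sum_t\zeta_t\le x/4\Big)\le e^{-x/4}.
\]
As $V_\theta\ge\sum_t\zeta_t$, the first claim follows.
\end{proof}

\emph{Proof of Proposition \ref{one}.} Use $\widehat\beta_h$ with $h=\min\{\kappa/(64Ln),n^{-2/(4\alpha+1)}\}$. Given the curves, $\sum(\Delta X)^2$ is a sum of independent bounded terms with total mean at least $V_{\theta_0}$. By Lemma \ref{pairs} and Chernoff's bound, $\theta_0$ is admissible and $\sum(\Delta X)^2\ge cn^2h$, except with probability $Ce^{-cn^2h}$. In that case
\begin{equation}\label{ratio}
|\widehat\beta_h-\beta_0|\le\frac{|\sum\Delta X(\Delta m+\Delta\varepsilon)|}{\sum(\Delta X)^2},
\end{equation}
where $m$ is evaluated at the true index. Given the true indices, the terms of the numerator are independent. They have bounded variances and means $\Delta g\,\Delta m$, of absolute value at most $L^2h^{2\alpha}$. Since $\E N_{\theta_0}\le Ln^2h$, the risk is at most $C(h^{2\alpha}+(n^2h)^{-1/2})$. \qed

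\medskip
\emph{Proof of Theorem \ref{main}(b) for $\alpha<1/4$.} Put $l_n=\log(2\,\card(\Theta_n))$ and use $\widehat\beta_h$ with $h=(l_n/n^2)^{1/(4\alpha+1)}$. Then $nh\to0$, while $n^2h$ grows polynomially. By Lemma \ref{pairs} and a union bound, except with probability $O(1/n)$, the direction $\theta_0$ is admissible and every admissible $\theta$ has $V_\theta\ge cn^2h$. Condition on curves for which this holds, and let $\overline{\mathcal Q}_h$ be the conditional mean of $\mathcal Q_h$. By (\ref{A3}), for admissible $\theta$,
\[
\overline{\mathcal Q}_h(\beta,\theta)\ge2\sigma^2+(\beta-\beta_0)^2V_\theta/N_\theta\ge2\sigma^2+c(\beta-\beta_0)^2,
\]
whereas $\overline{\mathcal Q}_h(\beta_0,\theta_0)\le2\sigma^2+L^2h^{2\alpha}$. Hence $(\widehat\beta_h-\beta_0)^2\le C(h^{2\alpha}+\Xi)$, where $\Xi$ is the supremum of $|\mathcal Q_h-\overline{\mathcal Q}_h|$ over $|\beta|\le1$ and admissible $\theta$.

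The score is a quadratic polynomial in $\beta$. Each of its three coefficients is an average of $N_\theta\ge cn^2h$ conditionally independent, uniformly sub-exponential variables. Bernstein's inequality and a union bound show that the conditional mean of $\Xi$ is at most $C(l_n/(n^2h))^{1/2}=Ch^{2\alpha}$. So the risk is at most $Ch^\alpha$. \qed

\medskip
\emph{Proof of Theorem \ref{main}(b) for $\alpha\ge1/4$.} Use $\widetilde\beta$. The weights $\widehat w$ depend only on the covariates, so the conditional risk is at most $C\Lambda(\widehat w)$. Put $\xi_i=X_i-\E(X_i\mid\X_i)$. Except with probability $e^{-cn}$, we have $\sum_i\xi_iX_i\ge\kappa n/2$. The vector $\xi/\sum_i\xi_iX_i$ is then feasible, so $\Lambda(\widehat w)\le2\Lambda(\xi)/(\kappa n)$.

Given the curves, the $\xi_i$ are independent, centred and bounded. The class $\mathcal C$, restricted to $[-1,1]$, has entropy at most $Ct^{-1/\alpha}$ at scale $t$ in the supremum norm \citep[Theorem 2.7.1]{vw}. Dudley's entropy bound, stopped at scale $n^{-\alpha}$, gives
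\[
\E\Lambda(\xi)\le C\Big(\sqrt n+n^{1-\alpha}+\sqrt n\int_{n^{-\alpha}}^{L}\sqrt{l_n+t^{-1/\alpha}}\,dt\Big)\le Cn^{1-\min\{\alpha,1/2\}}\log n .
\]
The claim follows on dividing by $n$. \qed

\subsection{Proof of Theorem \ref{miss}}

\emph{Lower bound.} The term $n^{-1/2}$ is the parametric bound. For the other term, put $b=b_n/2$, take a unit vector $e$ orthogonal to all of $\Theta_n$, and let $\theta_0=\sqrt{1-b^2}\,\theta_*+be$. Then $\theta_0\in\mathcal B_n$. Define $\chi(\cdot,\cdot)$ from the pair $(\theta_*,\theta_0)$.

Apply Lemma \ref{design} with $M=2$, $D$ uniform on $\{0,1\}$, $I=D+1$ and $J=1$. Let $T=4aG+sW+sZ''/2$, where $Z''$ is a further independent uniform variable on $[0,1]$. Then $T\in[0,1/2]$, and $T$ is within $b/6$ of both $U$ and $U'$. With $\delta=\eta/4$ and an independent $\varepsilon\sim N(0,1)$, put
\[
Y=\delta(D+\lambda W)+\varepsilon=\delta X+\delta\lambda W'+\varepsilon .
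\]
We attach two different curves to the same pair $(X,Y)$.

If $\X=\chi(T,U)$, the first expression shows that (\ref{model}) holds with $\beta_0=0$. The curve carries the same information as $(G,S,D,Z,Z'')$, so
\[
\E\,v(\X)=\lambda^2\,\E\,\Var(S'\mid S)=\lambda^2\big(2\E r_S-\eta^2\E S^2\big)\ge\tfrac14\big(\tfrac13-\tfrac1{24}\big)>\kappa .
\]
If $\X=\chi(T,U')$, the second expression shows that (\ref{model}) holds with $\beta_0=\delta$. The curve now carries the same information as $(G,W,W',Z',Z'')$, and Lemma \ref{design}(iv) gives $\E\,v(\X)\ge1/24>\kappa$.

In both cases Lemma \ref{design}, (\ref{eta}) and (\ref{norm}) give the remaining assumptions; the H\"older constant of the link is at most $96+12$. Also, in both cases $\ip{\theta}{\X}=T\ip{\theta}{\theta_*}$ for every $\theta\in\Theta_n$. The data (\ref{proj}) therefore have the same law under the two models. The maximal risk is at least $\delta/2\ge cb_n^{2\alpha/(1+\alpha)}$.

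\medskip
\emph{Upper bound.} Now write $T=\ip{\theta_*}{\X}$ and $U=\ip{\theta_0}{\X}$, so that $|T-U|\le b_n$. Take $h=b_n^{1/(1+\alpha)}\ge b_n$, shift the bins by an independent uniform amount in $[0,h]$, and minimize $\mathcal Q_h(\cdot,\theta_*)$ over $[-1,1]$. At most $4/h=o(n)$ observations remain unpaired. By (\ref{A2}) and Hoeffding's inequality, $\sum(\Delta X)^2\ge\kappa n/2$ except with probability $Ce^{-cn}$. It remains to bound the numerator in (\ref{ratio}).

Given the shift and the bin of each observation, its terms are independent with bounded variances. A pair in bin $B$ has mean $2\Cov(X,m(U)\mid T\in B)$. Fix the shift. For a bin with $p_B=\Pb(T\in B)>0$, choose $t_B\in B$ and put $m_B=\E(m(U)\mid T\in B)$. Since $\E(X-g(U)\mid U)=0$,
\begin{align*}
p_B\Cov(X,m(U)\mid T\in B)={}&\E\big[(g(U)-g(t_B))(m(U)-m_B)1_B(T)\big]\\
&+\E\big[(X-g(U))(m(U)-m_B)(1_B(T)-1_B(U))\big].
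\end{align*}
If $T$ or $U$ lies in $B$, both $|m(U)-m_B|$ and $|g(U)-g(t_B)|$ are at most $Ch^\alpha$. Therefore
\[
\sum_Bp_B|\Cov(X,m(U)\mid T\in B)|\le Ch^{2\alpha}+Ch^\alpha\,\Pb(T\text{ and }U\text{ are in different bins}).
\]
The last probability, averaged over the shift, is at most $b_n/h$. Bin $B$ contains at most $np_B/2$ pairs on average. Hence the risk is at most
\[
C\big(n^{-1/2}+h^{2\alpha}+b_nh^{\alpha-1}\big)\le C\big(n^{-1/2}+b_n^{2\alpha/(1+\alpha)}\big).
\]
Averaging the estimate over the shift removes the randomization without increasing the risk. \qed

\end{document}
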